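\documentclass{amsart}
\usepackage{amssymb,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{M}_{\mathrm{reg}}}
\newcommand{\bs}{\bar\sigma}

\title{Inferring the noise level around a manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods that reconstruct a manifold from noisy samples often estimate the noise variance from those same samples. We determine how accurately this can be done. Consider $n$ samples from a $d$-dimensional manifold in $\R^D$ with $s$ bounded derivatives. For Gaussian noise of fixed size and $D\ge 2d$, the minimax error for the variance is of order $(\log\log n/\log n)^{\gamma}$, where $\gamma=1+2s(D-d)/d$. The rate improves with the ambient dimension, and revealing the manifold does not change it. Its square is the minimax excess risk of denoising, which is polynomially small when the variance is given. For a range of noise levels $\sigma$ decaying polynomially in $n$, the minimax error is of order $\sigma^2/\sqrt n+(\sigma^2/\log n)^s$. The lower bounds come from corrugated manifolds that imitate Gaussian noise. A new moment inequality shows that, at fixed noise, no manifold imitates it better.
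\end{abstract}

{\it Keywords:} Data denoising; Deconvolution; Manifold reconstruction; Minimax lower bound; Variance estimation

\section{Introduction}

Data concentrated near a low-dimensional set are often modeled as points on a manifold plus Gaussian noise. The scatter in such data has two sources, the noise and the bending of the manifold, and a reconstruction method must decide how much is due to each. This article studies the limits on that decision.

The \texttt{MrGap} algorithm of Dunson and Wu \cite{DW} gives a concrete example. Unlike methods that take the noise variance $\sigma^2$ as an input \cite{Yao}, it estimates $\sigma^2$ from the marginal likelihoods of local Gaussian process regressions. The estimate enters the fitted values, the predictive covariances and the stopping rule. The theory in \cite{DW} establishes that the local regression charts exist, but it does not cover the accuracy of this estimate. In the torus experiment of \cite{DW}, the true variance is $0.0144$ and the first-round estimate is $0.03$. We ask how well any method could do, and what an unknown variance costs in the mean squared denoising error that \cite{DW} sets out to control.

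Our main contributions are: (1) a sharp bound on how much Gaussian noise a smooth manifold can imitate, measured through moments; and (2) matching minimax bounds for the variance at fixed and at small noise, and for denoising at fixed noise.

We first review work related to (1). Matching moments by Gaussian quadrature is a standard device for mixtures \cite{Lindsay,WY}. Ranks of moment matrices detect algebraic supports \cite{PPL}. Counting polynomials against Taylor pieces of a smooth set is familiar from \cite{BP}, and our approximation step is in the spirit of approximation with varying weights \cite{Totik}. Rapid corrugations go back to Nash \cite{Nash}. What is new here is a rank bound with \emph{relative} error, which needs no assumption on the sampling density, together with manifolds that attain it.

Regarding (2), deconvolution with unknown variance was studied in \cite{Matias,BM}. The closest results concern bounded signals without manifold structure, for which the optimal error is $\log\log n/\log n$; see \cite{Kotekal} and \cite{NLBH}. The latter also obtains near-polynomial rates when the signal has an isolated atom. Debiased moment matrices are used to fit algebraic sets of fixed degree, with known noise in \cite{GMSS} and with unknown variance in \cite{UM}. The papers \cite{KPCS,Shen} estimate the noise level from one high-dimensional observation with a known signal law. Minimax results for noisy manifolds, such as \cite{GPVW,AL,QY}, concern the manifold and its geometry. We know of no earlier minimax rate for the variance over a class of smooth manifolds. Table \ref{notation} lists our notation.

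\begin{table}[h]
\caption{Notation.}\label{notation}
\begin{tabular}{|l|l|}
\hline
$B_r(x)$, $B_r$ & Open balls in $\R^D$ centered at $x$ and at $0$\\
$\varphi_v$, $Z$ & The $\mathcal N(0,vI_D)$ density; a standard Gaussian vector\\
$V_k$ & Real polynomials on $\R^D$ of degree at most $k$\\
$\|p\|_\mu$ & The $L^2(\mu)$ norm\\
$\|F\|_{C^s}$ & The largest supremum of a partial derivative of order $0,\dots,s$\\
$\ell_n$ & $\log\log n/\log n$\\
$\gamma$, $\kappa$ & $1+2s(D-d)/d$ and $3(D-d)+7$\\
\hline
\end{tabular}
\end{table}

\section{Estimation of the noise level}

\subsection{Setup of the problem}
Fix integers $1\le d<D$ and $s\ge2$, and a number $L\ge L_0(d,D,s)$, where $L_0$ is a sufficiently large constant. We use the model of \cite{DW}, with bounds on the local regression functions.

\begin{assumption}\label{model}
$M\subset B_L$ is a smooth, closed, connected $d$-dimensional submanifold of $\R^D$. For each $x\in M$ there are $U\in\mathbb O(D)$ and $F:\R^d\to\R^{D-d}$ with $\|F\|_{C^s}\le L$ such that
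\[
M\cap B_{1/L}(x)\subset\{x+U(u,F(u)):u\in\R^d\}.
\]
The measure $\mu$ has a smooth positive probability density $P$ on $M$. We observe $y_i=x_i+\eta_i$, $i=1,\dots,n$, where the $x_i\sim\mu$ and $\eta_i\sim\mathcal N(0,\sigma^2I_D)$ are all independent.
\end{assumption}

Let $\cM$ be the set of all such $\mu$. For $s\ge3$, let $\cR\subset\cM$ be the subclass with $P\ge1/L$ and $\|P\|_{C^2}\le L$. On $\cR$, the quantities on which the constants in Theorems 3.1--3.3 of \cite{DW} depend are uniformly controlled. Define
\[
R_n(\cM)=\inf_{\hat v}\ \sup_{\mu\in\cM,\ \bs/2\le\sigma\le\bs}\E|\hat v-\sigma^2|,
\]
and define $R_n(\cR)$ in the same way. We consider fixed $\bs$ and $\bs=n^{-\alpha}$. Positive constants $c,C$ may change from line to line. They depend only on $d,D,s,L$, and on $\bs$ in the first case or $\alpha$ in the second. Throughout, $n$ is sufficiently large.

\subsection{Main challenges and motivation}
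The variance is identifiable, because $\mu_0*\varphi_t$ has a Lebesgue density when $t>0$ and so cannot live on a manifold. At fixed noise, however, $n$ samples reveal only the moments up to a degree $k$ of order $1/\ell_n$. If a measure $\mu_1$ on a manifold shares these moments with $\mu_0*\varphi_t$, then the models $(\mu_1,v)$ and $(\mu_0,v+t)$ cannot be told apart. We need the largest such $t$.

The following count suggests the answer. Up to degree $k$, a Gaussian of variance $t$ is equivalent to a grid of width about $\sqrt{kt}$ with $k$ nodes per coordinate. The manifold should visit such a grid in its $D-d$ normal directions above each of $k^d$ cells. One fold can sweep out $d$ normal directions, so $k^{D-2d}$ folds are needed per cell. Each fold then has width $k^{-(D-d)/d}$, and smoothness limits its height to $k^{-s(D-d)/d}$. Equating this height with $\sqrt{kt}$ gives $t\approx k^{-\gamma}$.

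\subsection{An estimator for fixed noise}\label{est1}
Call $v\in(0,\bs^2]$ \emph{feasible} if some probability measure $\mu_0$ on $B_L$ satisfies
\begin{equation}\label{feasible}
\Big|\frac1n\sum_{i=1}^ny_i^\beta-\int y^\beta(\mu_0*\varphi_v)(y)\,dy\Big|<|\beta|!\,n^{-1/4}\qquad(1\le|\beta|\le\log n).
\end{equation}
Let $\hat v$ be the supremum of the feasible values, or $\bs^2$ if there are none. Selecting the largest compatible variance is an idea used in \cite{Lindsay,NLBH}. This estimator uses neither $d$ nor $s$, and it never fits a manifold.

\subsection{An estimator for small noise}\label{est2}
For $\omega\ge2$, let $\mathcal Q$ be the set of real functions $q$ on $\R^D$ with $\|q\|_{C^s}\le1$ whose Fourier transform is supported in $[-\omega,\omega]^D$. These functions extend to entire functions. Put
\[
\Psi_v(q)=\frac1n\sum_{i=1}^n\big(e^{-v\Delta/2}q^2\big)(y_i)=\frac1n\sum_{i=1}^n\E_Z\,q(y_i+\mathrm i\sqrt vZ)^2 .
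\]
At $v=\sigma^2$ this is unbiased for $\int q^2d\mu\ge0$. For larger $v$ it tends to be negative when $q$ nearly vanishes on $M$. Let $\check v$ be the smallest maximizer over $[0,\bs^2]$ of
\begin{equation}\label{objective}
v\mapsto\lambda v+\inf_{q\in\mathcal Q}\Psi_v(q).
\end{equation}
The constant $\lambda>0$ and the frequency $\omega$ are chosen in Appendix \ref{smallupper}. This is a nonparametric relative of adjusted least squares \cite{UM}.

\section{Theoretical analysis}

\subsection{How much noise a manifold can imitate}
Our first theorem is deterministic. It is proved in Appendix \ref{proofgeom}.

\begin{theorem}\label{geom}
The following statements hold for all sufficiently large $k$.

(1) Let $M$ satisfy Assumption \ref{model}. Let $\mu$ be any probability measure on $M$, let $\mu_0$ be any probability measure on $B_L$, and put $\nu=\mu_0*\varphi_t$ with $t>0$. If
\begin{equation}\label{equiv}
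\tfrac12\|p\|_\nu^2\le\|p\|_\mu^2\le2\|p\|_\nu^2\qquad(p\in V_k),
\end{equation}
then $t\le Ck^{-\gamma}$.

(2) Suppose $D\ge2d$. There are a manifold $M$ satisfying Assumption \ref{model}, probability measures $\mu_0,\mu_1$ on $M$, and $t=ck^{-\gamma}$ such that $\mu_0*\varphi_t$ and $\mu_1$ have the same moments up to degree $k$.

(3) If also $s\ge3$, statement (2) holds with $\mu_0,\mu_1\in\cR$ and $t=ck^{-\gamma-\kappa}$.
\end{theorem}

\subsection{Fixed noise}
The next theorem is proved in Appendix \ref{prooffixed}.

\begin{theorem}\label{fixed}
Fix $\bs>0$. If $D\ge2d$, then
\[
c\,\ell_n^{\gamma}\le R_n(\cM)\le C\,\ell_n^{\gamma},
\]
and $R_n(\cR)\ge c\,\ell_n^{\gamma+\kappa}$ when $s\ge3$. Both lower bounds hold even if the estimator is given $M$. The upper bound holds for every $D>d$ and is attained by $\hat v$.
\end{theorem}

\textbf{Interpretation of the exponent.} Each additional ambient dimension adds $2s/d$ to $\gamma$. For $s=2$, the rate is $\ell_n^5$ for plane curves and $\ell_n^9$ for space curves. Formally setting $d=D$ gives the rate $\ell_n$ of \cite{Kotekal}.

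\textbf{The role of the density.} Imposing the uniform density bounds of \cite{DW} raises the exponent by at most $\kappa$, whatever the value of $s$. The rate therefore remains logarithmic.

\subsection{Consequence for denoising}
For fitted values $\hat y_1,\dots,\hat y_n$, the criterion proposed in \cite{DW} is $n^{-1}\sum_i|\hat y_i-x_i|^2$. An oracle who knows $(\mu,\sigma)$ minimizes its expectation by using $T(y_i)=\E(x_i\mid y_i)$. The excess risk is
\[
\mathcal E(\hat y)=\frac1n\sum_{i=1}^n\E\big\{|\hat y_i-x_i|^2-|T(y_i)-x_i|^2\big\}=\frac1n\sum_{i=1}^n\E|\hat y_i-T(y_i)|^2 .
\]
We allow arbitrary fitted values, on or off the manifold. The following theorem is proved in Appendix \ref{proofdenoise}.

\begin{theorem}\label{denoise}
Fix $\bs>0$ and suppose $D\ge2d$. Then
\[
c\,\ell_n^{2\gamma}\le\inf_{\hat y}\ \sup_{\mu\in\cM,\ \bs/2\le\sigma\le\bs}\mathcal E(\hat y)\le C\,\ell_n^{2\gamma}.
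\]
Over $\cR$, the minimax excess risk is at least $c\,\ell_n^{2\gamma+2\kappa}$. If $\sigma$ is given, the minimax excess risk over $\cM$ is at most $Cn^{-1/7}$.
\end{theorem}

\textbf{The price of an unknown variance.} The last statement is included for comparison; nearly parametric rates are known when $\sigma$ is given \cite{SG}. Without $\sigma$, no choice of kernel, bandwidth or number of iterations in \texttt{MrGap}, and no other method, approaches the oracle uniformly at a polynomial rate.

\subsection{Small noise}
The chart theorem of \cite{DW} requires $\sigma\sqrt{\log n}$ to be small. We now treat polynomially small noise, in every codimension. The proof is in Appendix \ref{proofsmall}.

\begin{theorem}\label{small}
Let $\bs=n^{-\alpha}$ with $\alpha>0$, and put
\[
r_n=\frac{\bs^2}{\sqrt n}+\Big(\frac{\bs^2}{\log n}\Big)^s,\qquad \alpha_*=\max\Big\{\frac1{2s+d-2},\ \frac{2s-d}{4d}\Big\}.
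\]
Then $R_n(\cM)\ge cr_n$, and $R_n(\cR)\ge cr_n$ when $s\ge3$. If $\alpha<\alpha_*$, the estimator $\check v$ has risk at most $Cr_n$ over $\cM$.
\end{theorem}

\textbf{Conditions on $n$ and $\sigma$.} If $s\ge2+d/2$, then $\alpha_*\ge1/d$. The theorem then covers every polynomial noise level above the sample spacing $n^{-1/d}$. The geometric term dominates when $\alpha<1/(4s-4)$. In that range the parametric rate is unattainable, although the hypotheses of Theorem 3.3 of \cite{DW} hold on $\cR$ for a slowly decreasing polynomial bandwidth.

\section{Discussion}

We have found the optimal accuracy for the noise level in two regimes. The ambient dimension governs the rate at fixed noise, where the data reveal a growing number of moments in the normal directions. It disappears from the rate at polynomially small noise, where a bounded number of normal moments suffices for the lower bound.

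Several cases remain open. At fixed noise and $d<D<2d$ we prove only an upper bound. On $\cR$ we determine the fixed-noise exponent only to within $\kappa$. We do not treat noise that tends to zero more slowly than a power of $n$, and we give no matching upper bound for $\alpha\ge\alpha_*$. The latter case is related to variance estimation in random-design regression \cite{DMRW}. Finally, our constants depend on $D$, our least favorable manifolds depend on $n$, and we make no claim about the rate of the marginal likelihood estimate in \cite{DW}.

\appendix

\section{Preliminary lemmas}

We write $H_\beta(x)=\E(x+\mathrm iZ)^\beta$ for the Hermite polynomials. They are orthogonal for the standard Gaussian law, with $\E H_\beta(Z)^2=\beta!$.

\begin{lemma}\label{match}
Let $m$ be even. If the laws $\mu,\mu'$ have the same moments up to degree $m$, then
\[
\|\mu*\varphi_v-\mu'*\varphi_v\|_1\le\frac{2\int|x|^md\mu}{\sqrt{v^m\,m!}}.
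\]
\end{lemma}
\begin{proof}
Expand $x\mapsto\varphi_v(\cdot-x)\in L^1$ about $0$ to order $m-1$. The polynomial terms have the same integral under both laws. The remainder has norm at most $\|(x\cdot\nabla)^m\varphi_v\|_1/m!\le|x|^m/\sqrt{v^mm!}$. Since $m$ is even, $|x|^m$ also has the same integral under both laws.
\end{proof}

\begin{lemma}\label{stable}
Let $f_0$ be a smooth embedding in $\R^D$ of a closed connected Riemannian $d$-manifold, and let $\Theta$ be uniform on that manifold. There are $c_0,L_0>0$ with the following property. If $L\ge L_0$ and $f$ is smooth with $\|f-f_0\|_{C^s}\le c_0$, then $f$ is an embedding and the law of $f(\Theta)$ is in $\cM$. If $s\ge3$, this law is in $\cR$, and it remains so when $\Theta$ is given a smooth probability density $1+h$ relative to the uniform law with $\|h\|_{C^2}\le c_0$.
\end{lemma}
\begin{proof}
Maps that are $C^1$-close to $f_0$ are uniformly bi-Lipschitz embeddings. By the inverse function theorem, their images are graphs over tangent spaces in balls of a uniform radius, with uniform $C^s$ bounds. A cutoff extends the graph functions to $\R^d$. The density on the image is a constant multiple of $1+h$ divided by the Jacobian of $f$, and the Jacobian involves one derivative of $f$.
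\end{proof}

We apply this lemma to only two embeddings, both determined by $d$ and $D$. We also use Le Cam's inequality in the following form. Suppose that the variances of two models differ by $t$ and that their single-observation densities are within $Cn^{-2}$ in $L^1$. Then their $n$-sample laws are within $C/n$, and every estimator has risk at least $t/4$ under one of them.

\section{Proof of Theorem \ref{geom}}\label{proofgeom}

\subsection{Proof of part (1)}
Give $V_k$ the inner product of $L^2(\nu)$. Let $\Phi(x)\in V_k$ represent evaluation at $x$, so that $\langle p,\Phi(x)\rangle_\nu=p(x)$. The map $\Phi$ is a vector-valued polynomial of degree at most $k$.

\emph{Step 1: translations.} Expanding in Hermite polynomials gives
\[
\int|\nabla p|^2\varphi_t(\cdot-x)\le\frac kt\int p^2\varphi_t(\cdot-x)\qquad(p\in V_k).
\]
Integrating over $x\sim\mu_0$ shows that $w\cdot\nabla$ has operator norm at most $|w|\sqrt{k/t}$ on $V_k$. Translation by $w$ is $e^{w\cdot\nabla}$, so $\Phi(x+w)=(e^{w\cdot\nabla})^*\Phi(x)$. Hence
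\begin{equation}\label{shift}
\|\Phi(x+w)-\Phi(x)\|_\nu\le\big(e^{|w|\sqrt{k/t}}-1\big)\|\Phi(x)\|_\nu\qquad(x,w\in\R^D).
\end{equation}

\emph{Step 2: relative approximation.} Let $\delta=\min\{1,(c_1\sqrt{kt})^{1/s}\}$, where $c_1$ is a small constant. Cover $M$ by at most $C$ of the charts in Assumption \ref{model}, and cover the relevant part of each parameter domain by cubes of side $\delta$. After rescaling, $M$ lies in the union of at most $C\delta^{-d}$ sets $f([0,1]^d)$. The derivatives of order $s$ of each $f$ are bounded by $C\delta^s$.

Fix one such $f$. For $z\in\{0,1/k,\dots,1\}^d$, let $f_z$ be the Taylor polynomial of $f$ at $z$ of degree $s-1$. Since $s\ge2$ and $\delta^s\le c_1\sqrt{kt}$,
\[
\sqrt{k/t}\,|f_z(u)-f(u)|\le Cc_1k|u-z|^2\qquad(u\in[0,1]^d).
\]
Glue these Taylor pieces with the Bernstein basis:
\[
\tilde\Phi(u)=\sum_zb_z(u)\,\Phi(f_z(u)),\qquad b_z(u)=\prod_{j=1}^d\binom k{kz_j}u_j^{kz_j}(1-u_j)^{k-kz_j}.
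\]
The weights $b_z(u)$ form a product binomial law. Under this law, Hoeffding's lemma shows that $z_j-u_j$ is sub-Gaussian with variance proxy $1/(4k)$. Therefore $\sum_zb_z(u)e^{\theta k|u-z|^2}\le(1-\theta/2)^{-d/2}$ for $0<\theta<2$. By \eqref{shift}, if $c_1$ is small enough,
\[
\|\tilde\Phi(u)-\Phi(f(u))\|_\nu\le\tfrac14\|\Phi(f(u))\|_\nu\qquad(u\in[0,1]^d).
\]
The polynomial $\tilde\Phi$ has degree at most $sk$ in each variable, so its values span a space of dimension at most $(sk+1)^d$. Let $S\subset V_k$ be the sum of these spaces over all $f$. Then
\begin{equation}\label{rank}
\dim S\le C(k/\delta)^d,\qquad \operatorname{dist}(\Phi(x),S)\le\tfrac14\|\Phi(x)\|_\nu\quad(x\in M).
\end{equation}

\emph{Step 3: traces.} If $\{p_j\}$ is an orthonormal basis of a subspace of $V_k$, the projection of $\Phi(x)$ on that subspace has squared norm $\sum_jp_j(x)^2$. Apply this to $S^\perp$ and to $V_k$. By \eqref{equiv} and \eqref{rank},
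\[
\tfrac12\dim S^\perp\le\int\operatorname{dist}(\Phi,S)^2d\mu\le\tfrac1{16}\int\|\Phi\|_\nu^2\,d\mu\le\tfrac18\dim V_k .
\]
Thus $\dim S\ge\frac34\dim V_k\ge ck^D$, and \eqref{rank} gives $\delta\le Ck^{-(D-d)/d}$. For large $k$ this is less than one. Hence $c_1\sqrt{kt}=\delta^s\le Ck^{-s(D-d)/d}$, which is the claim. \qed

\subsection{A corrugated torus}
Write $\R^D=\mathbb C^d\times\R^{D-2d}$. For $\theta\in\mathbb T^d=(\R/2\pi\mathbb Z)^d$, let $R_\theta$ multiply the $j$th complex coordinate by $e^{\mathrm i\theta_j}$. Put $K=k+1$, and let $\Gamma\subset\mathbb T^d$ consist of the points whose coordinates are multiples of $2\pi/K$. With a small constant $c_2$, define
\[
a=c_2k^{-s(D-d)/d},\qquad \xi(u,w)=(1+au_1,\dots,1+au_d,\,aw)\quad(u\in\R^d,\ w\in\R^{D-2d}).
\]

Let $G\subset[-1,1]$ be nonempty with at most $k+1$ elements. Divide $\mathbb T^d$ into $N^d$ equal cubes, where $N=\lceil|G|^{(D-2d)/d}\rceil$, and assign a separate cube to each $w\in G^{D-2d}$. Fix a smooth $\chi:\R^d\to[0,1]$ that equals one on $[-1,1]^d$ and is supported in $[-2,2]^d$. On the cube assigned to $w$, use affine coordinates $u\in[-3,3]^d$ and set
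\[
g=\chi(u)\,\big(\sin(\pi u_1/2),\dots,\sin(\pi u_d/2),\,w\big).
\]
Set $g=0$ on the remaining cubes. Then $g:\mathbb T^d\to[-1,1]^{D-d}$ is smooth, and its derivatives of order $j\le s$ are at most $CN^j$. Its image contains $[-1,1]^d\times G^{D-2d}$. Define
\[
f(\theta)=R_\theta\,\xi(g(K\theta)),\qquad M=f(\mathbb T^d).
\]
Since $KN\le Ck^{(D-d)/d}$, the map $f$ is within $Ca(KN)^s\le Cc_2$ in $C^s$ of the flat torus $\theta\mapsto R_\theta\xi(0)$. Choose $c_2$ so that Lemma \ref{stable} applies.

The manifold $M$ is invariant under $\Gamma$. For $p\in V_k$, let $\bar p\in V_k$ be the average of $p\circ R_\theta$ over $\mathbb T^d$. The function $p(R_\theta x)$ is a trigonometric polynomial of degree less than $K$ in each angle, so its average over $\Gamma$ is also $\bar p(x)$. Consequently,
\begin{equation}\label{average}
\int p\,d\mu=\int\bar p\,d\mu\qquad\text{for $p\in V_k$ and every $\Gamma$-invariant $\mu$ with finite moments.}
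\end{equation}
To match moments of $\Gamma$-invariant measures, it therefore suffices to consider the space $\mathcal I\subset V_k$ of polynomials invariant under $\mathbb T^d$.

\subsection{Proof of part (2)}
The $k$-point Gauss quadrature rule for $\mathcal N(0,1)$ has positive weights and is exact to degree $2k-1$. Its node set $\mathcal Z$ lies in $[-2\sqrt k,2\sqrt k]$. Let $Z'\in\mathcal Z^D$ have independent coordinates distributed according to this rule. Take
\[
t=\frac{a^2}{9k}=ck^{-\gamma},\qquad G=\{0\}\cup\frac{\sqrt t}{a}\,\mathcal Z .
\]
Each complex coordinate of $\xi(0)+\sqrt tZ'$ has modulus within $\sqrt{8kt}<a$ of one, and its last $D-2d$ coordinates lie in $aG$. Hence the $\mathbb T^d$-orbit of every value of $\xi(0)+\sqrt tZ'$ meets $M$. So does the orbit of $\xi(0)$.

In each of these finitely many orbits, choose a point of $M$ and take the uniform law on its $\Gamma$-orbit. Let $\mu_0$ be the law obtained from $\xi(0)$. Let $\mu_1$ be the mixture, over $Z'$, of the laws obtained from $\xi(0)+\sqrt tZ'$. Both are supported on $M$, and both $\mu_0*\varphi_t$ and $\mu_1$ are $\Gamma$-invariant. For $p\in\mathcal I$, rotation invariance of $Z$ gives
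\[
\int p\,d(\mu_0*\varphi_t)=\E\,p(\xi(0)+\sqrt tZ)=\E\,p(\xi(0)+\sqrt tZ')=\int p\,d\mu_1 .
\]
Now apply \eqref{average}. \qed

\subsection{Proof of part (3)}
Let $G$ be the set of zeros of the Chebyshev polynomial of degree $k+1$. Let $\mu_0$ be the law of $f(\Theta)$ for uniform $\Theta$. For $p\in\mathcal I$, put $|p|_\square=\sup_{[-1,1]^{D-d}}|p\circ\xi|$.

The law of $g(K\Theta)$ dominates $6^{-d}$ times the product of $d$ arcsine laws and $D-2d$ uniform laws on $G$. The uniform law on $G$ agrees with the arcsine law up to degree $2k+1$. Expanding $p\circ\xi$ in products of Chebyshev polynomials and applying Cauchy--Schwarz gives
\begin{equation}\label{nik}
|p|_\square\le Ck^{(D-d)/2}\|p\|_{\mu_0}\qquad(p\in\mathcal I).
\end{equation}
In particular, $\|\cdot\|_{\mu_0}$ is a norm on $\mathcal I$.

The Laplacian preserves $\mathcal I$, and in each complex coordinate it acts as $\partial_\varrho^2+\varrho^{-1}\partial_\varrho$, where $\varrho$ is the modulus. Markov's inequality states that $\sup|P'|\le k^2\sup|P|$ on $[-1,1]$ for polynomials $P$ of degree at most $k$. It gives $|\Delta p|_\square\le Ck^4a^{-2}|p|_\square$. Thus, if $tk^4\le a^2$, the functional
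\[
\Lambda(p)=\int p\,d(\mu_0*\varphi_t)-\int p\,d\mu_0=\int(e^{t\Delta/2}p-p)\,d\mu_0
\]
satisfies $|\Lambda(p)|\le Ctk^4a^{-2}|p|_\square$ on $\mathcal I$.

Let $h\in\mathcal I$ represent $\Lambda$ in the inner product of $L^2(\mu_0)$. Two applications of \eqref{nik} give $|h|_\square\le Ctk^{4+D-d}a^{-2}$. Since $h(f(\theta))=(h\circ\xi)(g(K\theta))$, Markov's inequality and the chain rule give
\[
\|h\circ f\|_{C^2}\le Ck^4(KN)^2|h|_\square\le Ctk^{8+3(D-d)}a^{-2}.
\]
This is at most $c_0$ when $t=ck^{-\gamma-\kappa}$ with $c$ small. Also $\int h\,d\mu_0=\Lambda(1)=0$. By Lemma \ref{stable}, both $\mu_0$ and $\mu_1=(1+h)\mu_0$ belong to $\cR$. The $\Gamma$-invariant measures $\mu_1$ and $\mu_0*\varphi_t$ agree on $\mathcal I$, and hence on $V_k$ by \eqref{average}. \qed

\section{Proof of Theorem \ref{fixed}}\label{prooffixed}

\subsection{Lower bounds}
Let $k$ be the smallest even integer above $5/\ell_n$, so that $\sqrt{k!}=n^{5/2+o(1)}$. Put $v=\bs^2/4$, and take $\mu_0,\mu_1,t$ from part (2) or (3) of Theorem \ref{geom}. By Lemma \ref{match},
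\[
\|\mu_0*\varphi_{v+t}-\mu_1*\varphi_v\|_1\le2(L^2/v)^{k/2}/\sqrt{k!}\le n^{-2}.
\]
In part (2) the measures are discrete. Approximate them weakly by measures with smooth positive densities on the same $M$. Their Gaussian convolutions converge in $L^1$, so we may assume that $\mu_0,\mu_1\in\cM$ and that the distance is at most $2n^{-2}$. Le Cam's inequality gives both lower bounds. The two models share their manifold, so revealing it has no effect.

\subsection{Upper bound}
Since $\E|y_1|^{2j}\le C^jj!$, Chebyshev's inequality shows that the true pair $(\mu,\sigma^2)$ violates \eqref{feasible} with probability at most
\[
n^{-1/2}\sum_\beta C^{|\beta|}/|\beta|!\le Cn^{-1/2}.
\]
Work outside this event, so that $\hat v\ge\sigma^2$.

Let $k=\lfloor c_3/\ell_n\rfloor$ with $c_3$ small. Then $k^k\le n^{c_3}$ and $2k\le\log n$. Suppose that $\sigma^2+t$ is feasible with $t\ge k^{-\gamma}$. Let $\mu_0$ be a corresponding measure in \eqref{feasible}, and put $\nu=\mu_0*\varphi_t$. The moments of $\mu*\varphi_{\sigma^2}$ and $\nu*\varphi_{\sigma^2}$ up to degree $2k$ differ by at most $k^{Ck}n^{-1/4}$.

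Write $|p|_1$ for the sum of the absolute values of the coefficients of $p$. On $V_{2k}$ we have $|\Delta p|_1\le4k^2|p|_1$ and $\Delta^{k+1}=0$. Hence, for $p\in V_k$,
\[
\big|\|p\|_\mu^2-\|p\|_\nu^2\big|=\Big|\int e^{-\sigma^2\Delta/2}(p^2)\,\big\{(\mu-\nu)*\varphi_{\sigma^2}\big\}\Big|\le k^{Ck}n^{-1/4}|p|_1^2 .
\]
For $x\in B_L$ and $|\beta|\le k$, the polynomial $H_\beta((\cdot-x)/\sqrt t)$ has coefficient norm at most $k^{Ck}$, because $t\ge k^{-\gamma}$. Expanding $p$ in these polynomials gives $|p|_1^2\le k^{Ck}\int p^2\varphi_t(\cdot-x)$. Integrating over $x\sim\mu_0$ gives $|p|_1^2\le k^{Ck}\|p\|_\nu^2$.

The constants in these exponents do not depend on $c_3$. Thus \eqref{equiv} holds when $c_3$ is small, and Theorem \ref{geom}(1) gives $t\le Ck^{-\gamma}$. We have proved
\begin{equation}\label{whp}
\operatorname{pr}\big(0\le\hat v-\sigma^2\le C\ell_n^\gamma\big)\ge1-Cn^{-1/2}.
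\end{equation}
Since $0\le\hat v\le\bs^2$, the risk bound follows. \qed

\section{Proof of Theorem \ref{denoise}}\label{proofdenoise}

\subsection{Lower bounds}
Projecting the $\hat y_i$ onto the closure of $B_L$ does not increase $\mathcal E$, so assume $|\hat y_i|\le L$. Put
\[
\tilde v=\frac1{nD}\sum_{i=1}^n\langle y_i-\hat y_i,\,y_i\rangle .
\]
We have $\E\langle y_i-T(y_i),y_i\rangle=\E\langle\eta_i,y_i\rangle=D\sigma^2$. By Cauchy--Schwarz, $|\E\tilde v-\sigma^2|\le C\mathcal E^{1/2}$.

Take either pair of models from Appendix \ref{prooffixed}, with excess risks $\mathcal E_0,\mathcal E_1$. Their $n$-sample laws are within $C/n$ in $L^1$, and $\E\tilde v^2\le C$ under both. Another use of Cauchy--Schwarz shows that the two expectations of $\tilde v$ differ by at most $Cn^{-1/2}$. Therefore $t\le C(\mathcal E_0^{1/2}+\mathcal E_1^{1/2}+n^{-1/2})$, which gives both lower bounds.

\subsection{Upper bounds}
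Let $p=\mu*\varphi_{\sigma^2}$. Tweedie's formula states that $T(y)=y+\sigma^2\nabla p(y)/p(y)$. Since $|T|\le L$, it follows that $|\nabla p/p|\le C(1+|y|)$.

Fix a real Schwartz function $\mathcal K$ whose Fourier transform is supported in $[-1,1]^D$ and equals one near $0$. Write $\mathcal K_b=b^D\mathcal K(b\,\cdot)$, and let
\[
\hat p_i=\frac1{n-1}\sum_{j\ne i}\mathcal K_{\log n}(\cdot-y_j).
\]
The Fourier transform of $p$ has Gaussian decay, so the pointwise biases of $\hat p_i$ and $\nabla\hat p_i$ are at most $C/n$. Their variances are at most $C(\log n)^{2D+2}/n$.

Outside an event of probability $Cn^{-1/7}$, the following all hold: both estimation errors at $y_i$ are at most $n^{-1/3}$, $|y_i|\le\log n$, and $p(y_i)\ge n^{-1/6}$. In that case,
\[
|\nabla\hat p_i/\hat p_i-\nabla p/p|(y_i)\le Cn^{-1/6}\log n .
\]
Let $\hat y_i$ be the projection of $y_i+\hat v\,\nabla\hat p_i(y_i)/\hat p_i(y_i)$ onto the closure of $B_L$, or $0$ if the ratio is undefined. By \eqref{whp},
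\[
\E|\hat y_i-T(y_i)|^2\le C\ell_n^{2\gamma}\,\E(1+|y_i|)^2+Cn^{-1/7}.
\]
If $\sigma^2$ is used in place of $\hat v$, the first term is absent. \qed

\section{Proof of Theorem \ref{small}}\label{proofsmall}

\subsection{Lower bounds}
Put $v=\bs^2/4$. For a fixed $\mu$, the $n$-sample laws with variances $v$ and $v(1+cn^{-1/2})$ have Kullback--Leibler divergence at most $Cc^2$, by data processing. The two-point method gives the term $\bs^2/\sqrt n$. It remains to obtain the geometric term.

\emph{Step 1: a loop with Gaussian moments.} Fix an even $m\ge3/\alpha$. We construct a smooth $W:\mathbb T\to\R^D$ such that $W(\Theta)$, for uniform $\Theta$, has the moments of $Z$ up to degree $m$.

Take the product Gauss rule with $m+1$ nodes per coordinate, and denote its nodes by $z_j$ and its weights by $w_j>0$. No nonzero element of $V_m$ vanishes at all the nodes, so the linear map from weights to moments is onto. Fix a smooth closed path through the nodes that stops to infinite order at each of them, and let $\pi$ be its normalized occupation measure. For small $\epsilon>0$, there are positive weights $w_j'$ close to $w_j$ such that $(1-\epsilon)\sum_jw_j'\delta_{z_j}+\epsilon\pi$ has the required moments. Let $W$ spend a fraction $\epsilon$ of its time traversing the path and a fraction $(1-\epsilon)w_j'$ resting at $z_j$.

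\emph{Step 2: two models.} Let $R_\theta$ now denote rotation in the $(e_1,e_2)$-plane. For $d\ge2$, let $\Sigma$ be the unit sphere centered at $2e_1$ in the span of $e_1,e_3,\dots,e_{d+1}$. For $d=1$, let $\Sigma=\{2e_1\}$. Define maps on $\mathbb T\times\Sigma$ by
\[
f_0(\theta,x)=R_\theta x,\qquad f_1(\theta,x)=R_\theta\{x+\sqrt t\,W(K\theta)\},
\]
where $K=\lceil12\sqrt{v^{-1}\log n}\rceil$ and $t=cK^{-2s}$. The map $f_0$ is an embedding, and $\|f_1-f_0\|_{C^s}\le C\sqrt tK^s$. Let $\mu_j$ be the law of $f_j(\Theta,X)$ for uniform $(\Theta,X)$. If $c$ is small, Lemma \ref{stable} places both laws in $\cM$, and in $\cR$ when $s\ge3$. Both are supported in $B_4$.

\emph{Step 3: indistinguishability.} Let $\bar\mu_1$ be the average of $\mu_1$ over all rotations $R_\theta$. It is the law of $R_\Theta\{X+\sqrt tW(\Theta')\}$, where $\Theta'$ is an independent uniform angle. On the other hand, $\mu_0*\varphi_t$ is the law of $R_\Theta(X+\sqrt tZ)$. Condition on $(\Theta,X)$ and apply Lemma \ref{match}. Since $t/v\le Cn^{-2\alpha}$,
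\[
\|\bar\mu_1*\varphi_v-\mu_0*\varphi_{v+t}\|_1\le C(t/v)^{m/2}\le n^{-2}.
\]

The $L^1$-valued function $\theta\mapsto\int\varphi_v(\cdot-R_\theta x)\,d\mu_1(x)$ is entire and has period $2\pi/K$. Its value at $0$ is $\mu_1*\varphi_v$, and its mean is $\bar\mu_1*\varphi_v$. For complex $z$ we have $\|\varphi_v(\cdot-z)\|_1=e^{|\operatorname{Im}z|^2/(2v)}$. Moreover, $|\operatorname{Im}R_\theta x|\le|x|\sinh|\operatorname{Im}\theta|$. The function therefore has norm at most $e^{16\tau^2/v}$ on the strip $|\operatorname{Im}\theta|\le\tau\le1$.

Take $\tau=Kv/32$, which tends to zero. Shifting the contour in the Fourier coefficients gives
\[
\|\mu_1*\varphi_v-\bar\mu_1*\varphi_v\|_1\le\sum_{j\ne0}e^{-K|j|\tau+16\tau^2/v}\le4e^{-K^2v/64}\le n^{-2}.
\]
Le Cam's inequality now gives the lower bound $t/4\ge c(\bs^2/\log n)^s$.

\subsection{Upper bound}\label{smallupper}
Take $\omega=\varepsilon r_n^{-1/(2s)}$, where $\varepsilon$ is a small constant. Then $\omega\to\infty$ and $\bs^2\omega^2\le\varepsilon^2\log n$. Constants in exponents below do not depend on $\varepsilon$. Bernstein's inequality for functions of exponential type gives
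\begin{equation}\label{bern}
|\partial^\beta q(z)|\le\omega^{(|\beta|-s)_+}e^{\sqrt D\,\omega|\operatorname{Im}z|}\qquad(q\in\mathcal Q,\ z\in\mathbb C^D).
\end{equation}
Condition on $x_1,\dots,x_n$. Identify a function with its vector of values at these points, and let $\langle g,g'\rangle_n=n^{-1}\sum_ig_ig_i'$, with norm $\|\cdot\|_n$.

\emph{Step 1: the statistic at the true variance.} We show that a random variable $\Xi$ with $\E\Xi\le Cr_n$ satisfies
\begin{equation}\label{truth}
-\Xi\le\Psi_{\sigma^2}(q)\le2\|q\|_n^2+\Xi\qquad(q\in\mathcal Q).
\end{equation}
Let $h_\beta$ be the vector with entries $H_\beta(\eta_i/\sigma)$, and write $l=|\beta|$. Taylor expansion about each $x_i$, which converges absolutely by \eqref{bern}, gives
\begin{equation}\label{herm}
\Psi_{\sigma^2}(q)-\|q\|_n^2=\sum_{\beta\ne0}\frac{\sigma^{l}}{\beta!}\langle\partial^\beta(q^2),h_\beta\rangle_n .
\end{equation}

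Put $m=s+d$. For $j\ge0$, let $\Pi_j$ be the orthogonal projection onto the functions that are polynomials of degree less than $2m$ on each dyadic cube of side $2^{-j}$. Put $\Pi_{-1}=0$. These spaces are nested. Since $M$ meets at most $C2^{jd}$ such cubes, $\Pi_j$ has rank at most $C2^{jd}$. With $e_j(g)=\|g-\Pi_{j-1}g\|_n$, telescoping gives
\begin{equation}\label{chain}
|\langle g,h_\beta\rangle_n|\le\sum_{j\ge0}e_j(g)\|\Pi_jh_\beta\|_n,\qquad \E\|\Pi_jh_\beta\|_n^2\le C2^{jd}\beta!/n .
\end{equation}
Let $\vartheta_j=\min\{1,(\omega2^{-j})^m\}$, so that $\sum_j2^{jd/2}\vartheta_j\le C\omega^{d/2}$. By Leibniz's rule, $\partial^\beta(q^2)$ is $2q\,\partial^\beta q$ plus at most $2^l$ products of two derivatives of positive order. We bound $e_j$ for each type of term.

For $g=q\,\partial^\beta q$, we have
\[
e_j(g)\le C(\|q\|_n+\omega^{-s})\,\omega^{l-1}\vartheta_j .
\]
When $2^j\le2\omega$, this follows from $|\partial^\beta q|\le\omega^{l-1}$. When $2^j>2\omega$, replace each factor by its piecewise Taylor polynomial of degree $m-1$. By \eqref{bern}, the two errors are at most $C\omega^{-s}\vartheta_j$ and $C\omega^{l-1}\vartheta_j$, which gives the bound.

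Next let $g$ be a product of two derivatives of positive order, with total order $l\ge2$. By \eqref{bern}, its derivatives of order $b\le m$ are at most $C\omega^{(l-1+b-s)_+}$. Hence
\[
e_j(g)\le\epsilon_{jl}:=C\min_{0\le b\le m}2^{-jb}\omega^{(l-1+b-s)_+}.
\]
Use $b=(s+1-l)_+$ when $2^j\le\omega$ and $b=m$ otherwise. This gives
\[
\sum_j2^{jd/2}\epsilon_{jl}\le C\big(1_{\{l\le s\}}+\omega^{l-1-s+d/2}\log\omega\big).
\]

Insert these bounds in \eqref{herm} and \eqref{chain}. The left side of \eqref{herm} is then at most $\Xi_1(\|q\|_n+\omega^{-s})+\Xi_2$ in absolute value, where
\[
\Xi_1=C\sum_{\beta\ne0}\frac{\sigma^l\omega^{l-1}}{\beta!}\sum_j\vartheta_j\|\Pi_jh_\beta\|_n,\qquad
\Xi_2=\sum_{|\beta|\ge2}\frac{(2\sigma)^l}{\beta!}\sum_j\epsilon_{jl}\|\Pi_jh_\beta\|_n .
\]
Minkowski's inequality and the bound $\sum_{\beta\ne0}2^lx^{l-1}/\sqrt{\beta!}\le Ce^{Cx^2}$ for $x\ge0$ give
\[
\E\Xi_1^2\le C\zeta^2,\qquad \E\Xi_2\le C\big(\bs^2n^{-1/2}+\omega^{-s}\zeta\big),\qquad \zeta=\bs\,\omega^{d/2}n^{-1/2+C\varepsilon^2}\log n .
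\]

It remains to compare $\zeta^2$ with $r_n$. We have
\[
\zeta^2/r_n\le\bs^2r_n^{-1-d/(2s)}n^{-1+C\varepsilon^2}\log^2n .
\]
If $\alpha<1/(2s+d-2)$, use $r_n\ge(\bs^2/\log n)^s$. If $\alpha<(2s-d)/(4d)$, use $r_n\ge\bs^2n^{-1/2}$. In either case the ratio tends to zero for small $\varepsilon$. Thus \eqref{truth} holds with $\Xi=\Xi_1^2+\Xi_2+\omega^{-2s}$.

\emph{Step 2: a function that detects excess variance.} Cover $M$ by at most $C$ balls $B_{1/(2L)}(x)$ with $x\in M$. One of them contains at least $cn$ of the $x_i$. Let $(u,w)$ be the coordinates of its chart. Multiply $w_1-F_1(u)$ by a cutoff that equals one on this ball and is supported in $B_{1/L}(x)$. The resulting function vanishes on $M$, has $C^s$ norm at most $C$, and has gradient of length at least one at those $cn$ points.

Convolve this function with the kernel $\mathcal K_\omega$ of Appendix \ref{proofdenoise}. All moments of $\mathcal K$ of positive order vanish, so the function changes by at most $C\omega^{-s}$ and its gradient by at most $C\omega^{1-s}$. After multiplication by a small constant, we obtain $q_*\in\mathcal Q$ with
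\[
\sup_M|q_*|\le C\omega^{-s},\qquad \|\nabla q_*\|_n^2\ge3\lambda .
\]
Here $\lambda>0$ depends only on $d,D,s,L$. This is the constant used in \eqref{objective}.

Differentiating in $v$ gives
\[
\partial_v\Psi_v(q_*)=-\frac1n\sum_{i=1}^n\E_Z\big(\nabla q_*\cdot\nabla q_*+q_*\Delta q_*\big)(x_i+\eta_i+\mathrm i\sqrt vZ).
\]
Apply \eqref{bern} to derivatives of order at most two. Uniformly over $v\in[0,\bs^2]$,
\[
\big|\partial_v\Psi_v(q_*)+\|\nabla q_*\|_n^2\big|\le C\Big(\omega^{-s}+\bs+\frac1n\sum_i|\eta_i|\Big)n^{C\varepsilon^2}.
\]
The event $n^{-1}\sum_i|\eta_i|^2\le2D\sigma^2$ has probability at least $1-C/n$. On this event the right side tends to zero for small $\varepsilon$, and hence $\partial_v\Psi_v(q_*)\le-2\lambda$.

\emph{Step 3: conclusion.} Write $\psi(v)=\inf_{q\in\mathcal Q}\Psi_v(q)$. This function is continuous by \eqref{bern}, and it is nonpositive because $0\in\mathcal Q$. By \eqref{truth} and the definition of $\check v$,
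\[
\lambda\check v+\psi(\check v)\ge\lambda\sigma^2-\Xi .
\]
In particular, $\check v\ge\sigma^2-\Xi/\lambda$. If $\check v>\sigma^2$, then on the event of Step 2,
\[
\psi(\check v)\le\Psi_{\check v}(q_*)\le C\omega^{-2s}+\Xi-2\lambda(\check v-\sigma^2).
\]
Combining the last two displays gives $\lambda(\check v-\sigma^2)\le C\omega^{-2s}+2\Xi$. The complementary event contributes at most $C\bs^2/n$ to the risk. Therefore $\E|\check v-\sigma^2|\le Cr_n$. \qed

\begin{thebibliography}{99}
\bibitem{AL} E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. \emph{Ann. Statist.} 47, 2019.
\bibitem{BP} E. Bombieri and J. Pila. The number of integral points on arcs and ovals. \emph{Duke Math. J.} 59, 1989.
\bibitem{BM} C. Butucea and C. Matias. Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. \emph{Bernoulli} 11, 2005.
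\bibitem{DMRW} E. Dobriban, R. Mukherjee, J. M. Robins and Z. Wang. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.
\bibitem{DW} D. B. Dunson and N. Wu. Inferring manifolds using Gaussian processes. arXiv:2110.07478.
\bibitem{GPVW} C. Genovese, M. Perone-Pacifico, I. Verdinelli and L. Wasserman. Manifold estimation and singular deconvolution under Hausdorff loss. \emph{Ann. Statist.} 40, 2012.
\bibitem{GMSS} A. Gonz\'alez-Sanz, G. Mordant, \'A. Samperio and B. Sen. Estimation of algebraic sets: extending PCA beyond linearity. arXiv:2508.01976.
\bibitem{KPCS} Z. Kadkhodaie, A.-A. Pooladian, S. Chewi and E. Simoncelli. Blind denoising diffusion models and the blessings of dimensionality. arXiv:2602.09639.
\bibitem{Kotekal} S. Kotekal. Variance estimation in compound decision theory under boundedness. \emph{Advances in Neural Information Processing Systems} 37, 2024.
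\bibitem{Lindsay} B. G. Lindsay. Moment matrices: applications in mixtures. \emph{Ann. Statist.} 17, 1989.
\bibitem{Matias} C. Matias. Semiparametric deconvolution with unknown noise variance. \emph{ESAIM Probab. Stat.} 6, 2002.
\bibitem{Nash} J. Nash. $C^1$ isometric imbeddings. \emph{Ann. of Math.} 60, 1954.
\bibitem{NLBH} T. Nguyen, D. Le, N. Bariletto and N. Ho. Local latent recovery in infinite Gaussian mixtures: sharp near-polynomial rates. arXiv:2612.13478.
\bibitem{PPL} E. Pauwels, M. Putinar and J.-B. Lasserre. Data analysis from empirical moments and the Christoffel function. arXiv:1810.08480.
\bibitem{QY} W. Qiao and Z. Yao. Manifold fitting by log-density ridges under Gaussian noise. arXiv:2612.35270.
\bibitem{SG} S. Saha and A. Guntuboyina. On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. \emph{Ann. Statist.} 48, 2020.
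\bibitem{Shen} Z. Shen. A statistical theory for blind denoising: minimax estimation of the noise level from a single sample. arXiv:2609.33008.
\bibitem{Totik} V. Totik. \emph{Weighted Approximation with Varying Weight}. Lecture Notes in Math. 1569, Springer, 1994.
\bibitem{UM} K. Usevich and I. Markovsky. Adjusted least squares fitting of algebraic hypersurfaces. arXiv:1412.2291.
\bibitem{WY} Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 2020.
\bibitem{Yao} Z. Yao, J. Su, B. Li and S.-T. Yau. Manifold fitting. arXiv:2304.07680.
\end{thebibliography}

\end{document}
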